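# Sampled-Data Leader-Following Consensus over Static and Switching Digraphs: Explicit Bounds That Are Asymptotically Exact for Single-Input Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang gave an explicit bound on the synchronous sampling intervals under which a static feedback achieves leader-following consensus of stabilizable linear agents. For switching digraphs, they required a common diagonal Lyapunov matrix. We improve their results in three respects, assuming that the agent matrix is not Hurwitz. First, for static leader-rooted digraphs, we allow asynchronous sampling and obtain a bound that is linear, rather than quadratic, in the normalized connectivity. Second, for arbitrary switching, we remove the common Lyapunov matrix and find the necessary and sufficient graph conditions for both synchronous and asynchronous sampling. Third, for single-input agents, we determine to first order the largest bound that one normalized gain can guarantee on all networks with contraction factor $r$. As $r\to1$, this bound divided by $1-r$ tends to $1/h$ for static networks and to $1/\eta$ for switching networks. Here $h$ is the sum of the unstable eigenvalues, and $\eta$ is an $L_1$ index of a single agent.

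## I. Introduction

Leader-following consensus is a basic problem in the cooperative control of multi-agent systems. Each follower must track a leader by using only information from its neighbors. In a digital implementation, this information is sampled, usually at irregular instants and often without a common clock. One therefore needs to know how long the sampling intervals may be.

The sampled-data consensus problem has been studied for several classes of agents. Reference [2] treated single integrators under asynchronous sampling and switching, and [3] treated double integrators under nonuniform sampling. For general linear agents, [4] used linear matrix inequalities, [5] gave sufficient bounds for asynchronous sampling over undirected graphs, and [6] proposed an asynchronous hybrid protocol with an additional reset term. Without sampling, unstable agents were handled over switching strongly connected digraphs by a dynamic compensator with a positive dwell time in [7], and over jointly connected undirected graphs in [8]. Exact conditions are known for single-input discrete-time agents on a static undirected graph [9], [10], which corresponds to synchronous periodic sampling.

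Our starting point is the work of Liu and Huang [1]. They gave an explicit bound for general stabilizable agents under synchronous aperiodic sampling. Their network is either static or switches among digraphs that share a diagonal Lyapunov matrix. They also pointed out that the argument in their original paper on asynchronous sampling requires synchronous sampling.

In this paper, we keep the control structure of [1] and obtain the following results.

First, for static networks, we allow asynchronous sampling and improve the order of the bound (Theorem 4.1). For single-input agents, the new bound meets the limit for synchronous periodic sampling to first order as the contraction factor tends to one (Theorem 4.2).

Second, we allow arbitrary switching without a common Lyapunov matrix or a dwell time (Theorem 5.1). For a non-Hurwitz agent matrix, we characterize the families of digraphs for which the problem is solvable (Theorem 5.2).

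Third, for single-input agents, we find the exact first-order constant of the worst-case bound under switching (Theorem 5.3). It can be much smaller than the static constant, and it is finite even for a harmonic oscillator. To our knowledge, neither first-order limit has been established before for aperiodic or asynchronous sampling.

**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced norm, $\|\cdot\|_1$ is the norm of $L_1(0,\infty)$, and $\rho(\cdot)$ is the spectral radius. $\mathbf 1$ is the vector of ones, and vector inequalities are entrywise. A polynomial is Hurwitz (Schur) if its roots lie in the open left half-plane (open unit disc). We set $1/0=\infty$.

## II. Preliminaries and Problem Formulation

Consider $N$ followers and a leader described by
$$\dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,\qquad \dot x_0=Ax_0, \tag{1}$$
where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Let $\bar x_i=x_i-x_0$ and $\bar x=\mathrm{col}(\bar x_1,\dots,\bar x_N)$.

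A *network* is a finite family of digraphs $\bar{\mathcal G}_p$, $p\in\mathcal P$, on $\{0,\dots,N\}$, without self-loops or edges into node $0$. It is *static* if it has one member. Put $\bar a^p_{ij}=1$ if $j$ is a neighbor of $i$, that is, if $(j,i)$ is an edge of $\bar{\mathcal G}_p$, and put $\bar a^p_{ij}=0$ otherwise. Define $H_p\in\mathbb R^{N\times N}$ by
$$(H_pv)_i=\sum_{j=0}^N\bar a^p_{ij}(v_i-v_j),\qquad v_0=0.$$
Let $d$ be the largest number of neighbors of any follower in any of the digraphs. The switching signal $\sigma:[0,\infty)\to\mathcal P$ is any piecewise constant function.

Follower $i$ samples at instants $0=t_0^i<t_1^i<\cdots$ with $t_k^i\to\infty$ and $t^i_{k+1}-t^i_k\le\bar T$. It applies
$$u_i(t)=K\sum_{j=0}^N\bar a_{ij}^{\sigma(t_k^i)}\big(x_j(t_k^i)-x_i(t_k^i)\big),\quad t\in[t_k^i,t^i_{k+1}). \tag{2}$$
The sampling is *synchronous* if $t_k^i=t_k$ for all $i$, in which case (2) is the control law of [1]. It is *asynchronous* if no relation among the sequences is imposed.

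**Problem 2.1:** Find $K$ and $\bar T>0$ such that $\bar x(t)\to0$ for all initial states, all switching signals, and all sampling sequences of the specified type.

The following assumption is in force throughout.

**Assumption 2.1:** $(A,B)$ is stabilizable, $B$ has full column rank, and $A$ is not Hurwitz.

**Remark 2.1:** Only stabilizability is a restriction. Redundant inputs can be deleted, and $K=0$ solves the problem if $A$ is Hurwitz.

We describe a network by two numbers $\omega>0$ and $r\in(0,1)$ such that, for some norm $|\cdot|$ on $\mathbb R^N$,
$$|(I_N-\omega H_p)\xi|\le r|\xi|,\qquad \xi\in\mathbb R^N,\ p\in\mathcal P. \tag{3}$$
We call $r$ a *contraction factor*. The norm is *quadratic* if $|\xi|^2=\xi^TD\xi$ with $D$ positive definite, and *diagonal quadratic* if $D$ is also diagonal. It is a *weighted maximum norm* if $|\xi|=\max_i|\xi_i|/v_i$ with $v>0$. Lemmas 4.1 and 5.1 below supply explicit values of $\omega$ and $r$.

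## III. A Technical Lemma

This section establishes the lemma behind the exact constant for switching networks.

Let $a(s)=\prod_{j=1}^{\nu}(s-\lambda_j)$ be a real polynomial. For a real monic Hurwitz polynomial $\psi$ of degree $\nu-1$, define $\theta_\psi$, $\gamma_\psi$ and $J(\psi)$ by
$$\frac{a(s)}{\psi(s)}=s-\theta_\psi-\int_0^\infty e^{-st}\gamma_\psi(t)\,dt,\qquad J(\psi)=\theta_\psi+\|\gamma_\psi\|_1. \tag{4}$$
Thus $\theta_\psi$ is the sum of the roots of $a$ minus the sum of the roots of $\psi$.

**Lemma 3.1:** Suppose that $a$ has a root $\lambda\ne0$ with $\mathrm{Re}\,\lambda\ge0$, and let $c>0$. Suppose that, along a sequence $T\to0^+$, there are real monic Schur polynomials $f_T$ of degree $\nu$ such that
$$S_T(z):=\frac{\prod_j(z-e^{\lambda_jT})}{f_T(z)}=1-\sum_{k\ge1}g_kz^{-k},\qquad \sum_{k\ge1}|g_k|\le1+cT. \tag{5}$$
Then $\inf_\psi J(\psi)\le c$.

*Proof:* All limits are taken along the sequence, and we pass to subsequences freely. Write the roots of $f_T$ as $1+T\zeta_j$, so that $\mathrm{Re}\,\zeta_j<0$. We may assume that each $\zeta_j$ either converges or tends to infinity. Call the root *slow* or *fast* accordingly. Let $l$ be the number of fast roots, and put
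$$\beta=T\prod_{\text{fast}}(-\zeta_j).$$
For small $T$, the fast roots are closed under conjugation, so $\beta>0$.

*Step 1: there is at most one fast root.* For $\mathrm{Re}\,s>0$,
$$\frac\beta TS_T(1+sT)\to\frac{a(s)}{\psi_\infty(s)},$$
where $\psi_\infty$ is monic of degree $\nu-l$ and has the limits of the slow $\zeta_j$ as its roots. By (5),
$$\frac1T\mathrm{Re}\,S_T(1+sT)\ge\frac1T\Big(1-\frac{1+cT}{1+T\,\mathrm{Re}\,s}\Big)=\frac{\mathrm{Re}\,s-c}{1+T\,\mathrm{Re}\,s}.$$
Taking a real $s>c$ shows that $\beta$ is bounded. We may therefore assume $\beta\to\beta_\infty\ge0$, and then
$$\mathrm{Re}\,\frac{a(s)}{\psi_\infty(s)}\ge\beta_\infty(\mathrm{Re}\,s-c),\qquad \mathrm{Re}\,s>0.$$
The quotient is asymptotic to $s^l$ at infinity. If $l\ge2$, the inequality fails far out on the ray $\arg s=3\pi/(4l)$. Hence $l\le1$.

If $l=0$, then $\beta=T$. If $l=1$, then the fast root is $1-\beta$ and $T/\beta\to0$. In that case, letting $s\to+\infty$ gives $\beta_\infty\le1$.

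*Step 2: the contribution of the slow roots.* Write the slow roots as $e^{q_jT}$, using the principal logarithm. The $q_j$ are bounded, and $\psi_T(s)=\prod_j(s-q_j)$ is real and Hurwitz. Factor by factor, we have
$$S_T(e^{sT})=\frac T\beta\,\frac{a(s)}{\psi_T(s)}\,M_T(s),$$
where, on each fixed disc, $M_T$ is eventually holomorphic and tends uniformly to $1$. Let $\Gamma$ be a fixed circle enclosing all the $q_j$, and define
$$\gamma_T(t)=\frac{-1}{2\pi\mathrm i}\oint_\Gamma e^{st}\frac{a(s)}{\psi_T(s)}ds,\qquad \tilde\gamma_T(t)=\frac{-1}{2\pi\mathrm i}\oint_\Gamma e^{st}\frac{a(s)}{\psi_T(s)}M_T(s)\,ds.$$
The number $g_k$ is minus the sum of the residues of $z^{k-1}S_T(z)$. The substitution $z=e^{sT}$ shows that the slow roots contribute
$$g_k^{\rm s}=\frac{T^2}{\beta}\tilde\gamma_T(kT).$$

Both $\gamma_T$ and $\tilde\gamma_T$ solve $\psi_T(d/dt)\phi=0$. There is a constant $C_0$, independent of $T$, such that every solution satisfies
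$$\max_I\,(|\phi|+|\dot\phi|)\le C_0\int_I|\phi| \tag{6}$$
on every interval $I$ of length one. Indeed, by translation and scaling, it suffices to consider $I=[0,1]$ and initial data of unit norm. The coefficients and the data then range over a compact set, on which both sides are continuous and the integral is positive.

By (6), $\|\phi^{(j)}\|_1\le C_0^j\|\phi\|_1$. Expand $M_T-1$ in its Taylor series on a disc of radius at least $2C_0$ that contains $\Gamma$. Since multiplication by $s$ under the contour integral corresponds to differentiation in $t$, Cauchy's estimates give
$$\|\tilde\gamma_T-\gamma_T\|_1\le o(1)\|\gamma_T\|_1.$$
Moreover, a Riemann sum of $|\phi|$ with step $T$ differs from the integral by at most $T\|\dot\phi\|_1$, and $\sup_{t\ge0}|\phi(t)|\le C_0\|\phi\|_1$. Consequently, for any integers $k_0=k_0(T)\ge1$ with $k_0T\to0$,
$$\sum_{k\ge k_0}|g_k^{\rm s}|=(1+o(1))\frac T\beta\|\gamma_T\|_1. \tag{7}$$

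*Step 3: there is a fast root.* Suppose that $l=0$, so that $g_k=T\tilde\gamma_T(kT)$. Since $S_T(e^{\lambda T})=0$, we have $\sum_kg_k\,\mathrm{Re}\,e^{-\lambda kT}=1$. Put $w(t)=1-|\mathrm{Re}\,e^{-\lambda t}|\in[0,1]$. Then (5) gives
$$\sum_k|g_k|\to1,\qquad \sum_k|g_k|w(kT)\le cT.$$
The function $w$ is Lipschitz on $[0,\infty)$, so comparison with integrals yields $\|\tilde\gamma_T\|_1\to1$ and $\|w\tilde\gamma_T\|_1\to0$.

Since $\lambda\ne0$, there is $\kappa>0$ such that $\{w<\kappa\}$ has measure at most $1/(2C_0)$ in every unit interval of $[0,\infty)$. By (6), $\|w\tilde\gamma_T\|_1\ge\frac\kappa2\|\tilde\gamma_T\|_1$, a contradiction.

*Step 4: conclusion.* We now have $l=1$, $\gamma_T=\gamma_{\psi_T}$, and $\epsilon:=T/\beta\to0$. Also $g_k=R(1-\beta)^{k-1}+g_k^{\rm s}$, where the residue at $1-\beta$ gives
$$\frac R\beta=\frac{\prod_j\big(1+(e^{\lambda_jT}-1)/\beta\big)}{\prod_j\big(1+(e^{q_jT}-1)/\beta\big)}=1+\epsilon\theta_{\psi_T}+o(\epsilon).$$
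Take $k_0=1+\lceil\sqrt\epsilon/T\rceil$, so that $k_0T\to0$. Since $\beta_\infty\le1$, eventually $|1-\beta|\le e^{-\beta}$ and $1-|1-\beta|\ge\beta/2$. Hence
$$\sum_{k\ge k_0}|R|\,|1-\beta|^{k-1}=O(e^{-1/\sqrt\epsilon})=o(\epsilon).$$
Applying (7) both with this $k_0$ and with $k_0=1$, we obtain
$$1+cT\ge\sum_{k<k_0}g_k+\sum_{k\ge k_0}|g_k|\ge1+\epsilon\Big(\theta_{\psi_T}+(1-o(1))\|\gamma_T\|_1-o(1)\Big).$$
Since $T/\epsilon=\beta\le1+o(1)$ and $\theta_{\psi_T}$ is bounded, $\|\gamma_T\|_1$ is bounded and $J(\psi_T)\le c+o(1)$. $\Box$

## IV. Static Network Case

In this section, we omit the index $p$ for static networks and use the following assumption.

**Assumption 4.1:** The digraph contains a directed path from node $0$ to each follower.

Under this assumption, all eigenvalues of $H$ have positive real parts; see [1, Section IV]. Let $\lambda_H$ be the smallest real part. The next lemma is a standard application of the Schur test.

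**Lemma 4.1:** Under Assumption 4.1, condition (3) holds in a diagonal quadratic norm with $\omega=1/d$ and any $r\in(1-\lambda_H/d,1)$.

*Proof:* The matrix $W=I-H/d$ is nonnegative, so $\rho(W)=1-\lambda_H/d$ by the Perron–Frobenius theorem. The vectors $v=(rI-W)^{-1}\mathbf 1$ and $v'=(rI-W^T)^{-1}\mathbf 1$ are positive and satisfy $Wv\le rv$ and $W^Tv'\le rv'$. By the Cauchy–Schwarz inequality,
$$(W\xi)_i^2\le rv_i\sum_jW_{ij}\xi_j^2/v_j.$$
Multiplying by $v_i'/v_i$ and summing proves (3) with $D=\mathrm{diag}(v_i'/v_i)$. $\Box$

For $\mu>0$, the Riccati equation
$$PA+A^TP-PBB^TP+\mu I_n=0 \tag{8}$$
has a unique positive definite solution, and $A-BB^TP$ is Hurwitz [11]. Let
$$b_1=\|B^TPB\|,\quad b_2=\frac{\|B^TPA\|}{\sqrt\mu},\quad \Delta=1-r^2,\quad \varepsilon=\frac{2\bar T}3\sqrt{\frac{b_1^2+b_2^2}{\Delta}}.$$

**Theorem 4.1:** Under Assumption 2.1, let
$$0<\bar T<\frac{\Delta}{b_1+2\sqrt{\Delta(b_1^2+b_2^2)}},\qquad K=\frac{\omega}{\Delta(1-\varepsilon)}B^TP. \tag{9}$$
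Then (2) solves Problem 2.1 in each of the following cases.

(i) The network is static, (3) holds in a diagonal quadratic norm, and the sampling is asynchronous.

(ii) The network is static or switching, (3) holds in a quadratic norm, and the sampling is synchronous.

*Proof:* The inequality in (9) is equivalent to
$$c_*:=1-3\varepsilon-\bar Tb_1/\Delta>0.$$
For a stacked signal $z$, let $\hat z_i(t)=z_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$. Put $z=(H\otimes I_n)\bar x$ in case (i), where $H$ is invertible by (3). Put $z=\bar x$ in case (ii). In both cases,
$$\dot z=(I\otimes A)z-(H(t)\otimes BK)\hat z,$$
where $H(t)=H$ or $H(t)=H_{\sigma(t_k)}$, respectively.

In both cases, multiplication by $D^{1/2}\otimes I_n$ commutes with sampling. After this change of coordinates, we may assume $\|I-\omega H(t)\|\le r$. Define
$$\vartheta=\Delta(1-\varepsilon),\quad y=(I\otimes B^TP)z,\quad \tilde y=y-\hat y,\quad w=\frac\omega\vartheta(H(t)\otimes I_m)\hat y.$$
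Then $\dot z=(I\otimes A)z-(I\otimes B)w$. Squaring $\|\hat y-\vartheta w\|\le r\|\hat y\|$ gives
$$2\hat y^Tw\ge\vartheta\|w\|^2+\frac{\|\hat y\|^2}{1-\varepsilon}.$$
Also, $\|y\|^2\le\|\hat y\|^2/(1-\varepsilon)+\|\tilde y\|^2/\varepsilon$. Hence $V=z^T(I\otimes P)z$ satisfies
$$\dot V=-\mu\|z\|^2+\|y\|^2-2y^Tw\le-\mu\|z\|^2-\vartheta\|w\|^2+\frac{\|\tilde y\|^2}{\varepsilon}-2\tilde y^Tw. \tag{10}$$

Fix $t>0$, and let $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ refer to $L_2(0,t)$. Let $\mathcal I$ be the operator that integrates the $i$th block of a signal from the latest sampling instant of follower $i$. Then
$$\tilde y=\mathcal I\big[(I\otimes B^TPA)z-(I\otimes B^TPB)w\big].$$
We use two properties of $\mathcal I$, known from [12], [13]:
$$\|\mathcal If\|_t\le\tfrac23\bar T\|f\|_t,\qquad 2\langle\mathcal I(I\otimes B^TPB)w,w\rangle_t\le\bar Tb_1\|w\|_t^2. \tag{11}$$
The first follows from Wirtinger's inequality, $\int_0^\tau\|\phi\|^2\le(2\tau/\pi)^2\int_0^\tau\|\dot\phi\|^2$ for $\phi(0)=0$, since $2/\pi<2/3$. For the second, a possibly truncated sampling interval $I$ of follower $i$ contributes
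$$\Big(\int_Iw_i\Big)^TB^TPB\Big(\int_Iw_i\Big)\le\bar Tb_1\int_I\|w_i\|^2.$$

Put $X=\sqrt\mu\|z\|_t$ and $Y=\sqrt\Delta\|w\|_t$. By (11) and $\Delta\le1$,
$$\|\tilde y\|_t\le\tfrac23\bar T\Big(b_2X+\frac{b_1Y}{\sqrt\Delta}\Big)\le\varepsilon\sqrt{X^2+Y^2},$$
$$-2\langle\tilde y,w\rangle_t\le\frac{4\bar Tb_2}{3\sqrt\Delta}XY+\frac{\bar Tb_1}\Delta Y^2\le\Big(\varepsilon+\frac{\bar Tb_1}{\Delta}\Big)(X^2+Y^2).$$
Integrating (10) now gives $V(t)-V(0)\le-c_*(X^2+Y^2)$. Thus $z$ and $w$, and hence $\dot z$, belong to $L_2(0,\infty)$. It follows that $z\to0$ and $\bar x\to0$. $\Box$

**Remark 4.1:** By Lemma 4.1, case (i) covers every static network of [1]. Case (ii) covers every switching network of [1], since $DH_p+H_p^TD>0$ for all $p$ implies (3) for small $\omega$.

In the notation of [1], one has $\alpha_1\ge\mu_1/(2\lambda_H)$ and $\|H\|\ge d$. The static bound there therefore satisfies
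$$\sqrt{\frac{c_1}{c_2}}\le\frac{2\mu_2}{\mu_1^2\|PBB^TP\|\,\|BB^TP\|}\Big(\frac{\lambda_H}d\Big)^2.$$
For fixed Riccati weights, (9) is of order $\lambda_H/d$. For an undirected chain with the leader attached at one end, the order improves from $N^{-4}$ to $N^{-2}$.

Next, we show that the leading constant is optimal for $m=1$. Let
$$h=\sum_{j=1}^n\max\{\mathrm{Re}\,\lambda_j(A),0\}.$$
Define $T_{\rm st}(r)$ as the supremum of all $\bar T$ with the following property. There is a matrix $K_0$ such that $K=\omega K_0$ solves Problem 2.1 under asynchronous sampling for every $N$, every $\omega$, and every static network satisfying (3) in a diagonal quadratic norm.

**Theorem 4.2:** Under Assumption 2.1,
$$\frac1h\le\liminf_{r\to1}\frac{T_{\rm st}(r)}{1-r}\le\limsup_{r\to1}\frac{T_{\rm st}(r)}{1-r}\le\frac mh.$$
In particular, the limit is $1/h$ when $m=1$. The upper bound holds even if only synchronous periodic sampling is required.

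*Proof:* By Theorem 4.1, the lower limit is at least $2/b_1$ for every $\mu>0$. The eigenvalues of $A-BB^TP$ and their negatives form the spectrum of
$$\begin{bmatrix}A&-BB^T\\-\mu I&-A^T\end{bmatrix}.$$
By continuity of eigenvalues, as $\mu\to0$,
$$b_1\le\mathrm{tr}(B^TPB)=\mathrm{tr}A-\mathrm{tr}(A-BB^TP)\to\mathrm{tr}A+\sum_j|\mathrm{Re}\,\lambda_j(A)|=2h.$$
This proves the lower bound.

For the upper bound, let $r\ge1/2$, $d=\lfloor1/(1-r)\rfloor$, and $r_d=1-1/d\le r$. Divide the followers into groups of size $d-1$. Let $\pi$ be a map of the set of groups into itself, without fixed points. The neighbors of each member of group $\ell$ are the leader and all members of group $\pi(\ell)$. We say that $\ell$ *listens to* $\pi(\ell)$.

The matrix $I-H/d$ is nonnegative with row sums $r_d$. Thus (3) holds in the maximum norm with $\omega=1/d$. If $\pi$ is a permutation, the column sums are also $r_d$, so (3) holds in the Euclidean norm as well.

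Use $K=K_0/d$, sample synchronously with period $T$, and give the members of each group the same initial state. The group errors at the sampling instants obey
$$X_\ell(k+1)=FX_\ell(k)+r_dGK_0X_{\pi(\ell)}(k), \tag{12}$$
where $G=\int_0^Te^{At}B\,dt$ and $F=e^{AT}-GK_0$. Put
$$\chi(z,\zeta)=\det(zI-F-r_d\zeta GK_0).$$
Suppose that $K_0$ works for cyclic permutations of every length. Then $\chi(\cdot,\zeta)$ is Schur at every root of unity $\zeta$. By continuity, its roots lie in the closed unit disc whenever $|\zeta|=1$.

By Jensen's formula,
$$U(\zeta):=\frac1{2\pi}\int_0^{2\pi}\ln|\chi(e^{\mathrm i\alpha},\zeta)|\,d\alpha$$
is the sum of $\max\{\ln|z|,0\}$ over the roots of $\chi(\cdot,\zeta)$. Hence $U=0$ on the unit circle, and $U(1/r_d)=hT$.

Since $\mathrm{rank}(GK_0)\le m$, the function $\zeta^m\chi(z,1/\zeta)$ is a polynomial in $\zeta$. The logarithm of its modulus at $\zeta=r_d$ is at most its Poisson average over the unit circle. Integrate this inequality over $|z|=1$. The integrals may be interchanged because the integrand is bounded above. We obtain $m\ln r_d+U(1/r_d)\le0$, that is,
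$$hT\le m\ln(1/r_d). \tag{13}$$
Since $\ln(1/r_d)/(1-r)\to1$, the proof is complete. $\Box$

**Remark 4.2:** Suppose that $m=1$, $h>0$, and $A$ has no eigenvalue with negative real part. Then the determinant argument of [9] gives a converse for each individual network. For an eigenvalue $\lambda$ of $H$,
$$\det(e^{AT}-\lambda GK)=e^{hT}(1-\lambda Ke^{-AT}G).$$
Every successful gain therefore requires $T<\ln(1/r_H)/h$, where $r_H=\min_\omega\rho(I-\omega H)$. Theorem 4.1(ii) applies with every $r\in(r_H,1)$, and so does Theorem 4.1(i) if $H$ is symmetric. Thus, as $r_H\to1$, aperiodicity costs nothing to first order on any digraph, and neither does asynchrony when $H$ is symmetric.

## V. Switching Network Case

We now consider arbitrary switching without a common quadratic norm. We use one of the following assumptions.

**Assumption 5.1:** Each $\bar{\mathcal G}_p$ satisfies Assumption 4.1.

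**Assumption 5.2:** Every nonempty set $\mathcal S$ of followers contains a follower that has a neighbor outside $\mathcal S$ in every $\bar{\mathcal G}_p$. This neighbor may be the leader and may depend on $p$.

**Remark 5.1:** Assumption 5.2 implies Assumption 5.1, and the two coincide for static networks.

Assumption 5.1 is strictly weaker than the switching assumption of [1]. Take $N=5$. In $\bar{\mathcal G}_p$, let follower $p$ listen to the leader, and let the other followers listen to $p$. If a common diagonal $D$ existed, averaging over permutations would show that $D=I$ works. However, $H_p+H_p^T$ has the eigenvalue $2-\sqrt4=0$.

**Lemma 5.1:**

(i) Under Assumption 5.1, condition (3) holds in some norm with $\omega=1/(d+1)$ and $r=1-(d+1)^{-N}/N$.

(ii) Under Assumption 5.2, condition (3) holds in a weighted maximum norm with $\omega=1/d$ and $r=1-(d+1)^{-N}/d$.

*Proof:* Part (i) combines the usual argument for products of stochastic matrices [14] with the norm construction of [15]. Let $W_p=I-\omega H_p\ge0$ and $v(k)=\mathbf 1-W_{p_k}\cdots W_{p_1}\mathbf 1$, and append $v_0(k)=1$. Each $v_i(k)$ is a convex combination of the entries of $v(k-1)$, with weight at least $\omega$ on $i$ and on each neighbor of $i$.

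By Assumption 5.1, the set $\{i:v_i(k)\ge\omega^k\}$ gains a node at each step until it contains all nodes. Hence every product of $N$ of the matrices has $\infty$-norm at most $1-\omega^N\le r^N$. The norm
$$|\xi|=\sup_{k\ge0}\ \max_{p_1,\dots,p_k}r^{-k}\|W_{p_k}\cdots W_{p_1}\xi\|_\infty$$
is therefore finite and satisfies (3).

For (ii), apply Assumption 5.2 repeatedly to the set of followers not yet numbered. This numbers the followers so that, in every digraph, follower $i$ has a neighbor in $\{0,\dots,i-1\}$. Let $\epsilon=1/(d+1)$ and $v_i=1-\epsilon^i$. Then
$$(H_pv)_i\ge\epsilon^{i-1}-d\epsilon^i=\epsilon^i\ge\epsilon^Nv_i.$$
Thus the nonnegative matrix $I-H_p/d$ satisfies $(I-H_p/d)v\le rv$, which gives (3). $\Box$

These values of $r$ are worst-case estimates. The theorems below accept any pair $(\omega,r)$ satisfying (3).

To design the gain, we use the normal form familiar from high-gain feedback [16]. Let $C\in\mathbb R^{m\times n}$ satisfy $CB=I_m$, and let the rows of $E$ be a basis of the left kernel of $B$. In the coordinates $y=Cx$ and $\xi=Ex$, an agent reads
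$$\dot y=A_{11}y+A_{12}\xi+u,\qquad \dot\xi=A_{21}y+A_{22}\xi. \tag{14}$$
Call $C$ *admissible* if $A_{22}$ is Hurwitz. If $n=m$, the variable $\xi$ is absent and this condition is void.

An admissible choice is $C=(B^TPB)^{-1}B^TP$. Indeed, along the motions with $y\equiv0$, equation (8) gives $\frac d{dt}x^TPx=-\mu\|x\|^2$.

For admissible $C$ and $\theta\in\mathbb R$, let $\gamma(t)=A_{12}e^{A_{22}t}A_{21}$ and
$$J(C,\theta)=\theta+\|A_{11}-\theta I\|+\int_0^\infty\|\gamma(t)\|\,dt,\qquad \Phi(\tau)=\int_0^\tau e^{-\theta t}dt.$$

**Theorem 5.1:** Under Assumption 2.1, let $C$ be admissible, let $\theta\in\mathbb R$, and let $\bar T>0$ and $K$ satisfy
$$J(C,\theta)\,\Phi(\bar T)<1-r,\qquad K=\frac{\omega}{\Phi(\bar T)}C. \tag{15}$$
Then (2) solves Problem 2.1 in each of the following cases.

(i) Condition (3) holds in some norm, and the sampling is synchronous.

(ii) Condition (3) holds in a weighted maximum norm, and the sampling is asynchronous.

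*Proof:* Extend the norm to stacked vectors by $|y|=\max_{\|c\|\le1}|(I_N\otimes c^T)y|$. Then $|(W\otimes Q)y|\le|W|\,\|Q\|\,|y|$, where $|W|$ is the induced norm. In case (ii), $|y|=\max_i\|y_i\|/v_i$.

Let $y_i=C\bar x_i$ and $\xi_i=E\bar x_i$. By (14), $\dot y=\theta y+u+f$, where
$$f(t)=\big(I\otimes(A_{11}-\theta I)\big)y(t)+\int_0^t\big(I\otimes\gamma(t-t')\big)y(t')\,dt'+(I\otimes A_{12}e^{A_{22}t})\xi(0).$$
Write $J=J(C,\theta)$, and define $\epsilon>0$ by $(1-r)/\Phi(\bar T)=J+2\epsilon$. Choose $\delta\in(0,\epsilon e^{-|\theta|\bar T})$ such that $A_{22}+\delta I$ is Hurwitz and
$$\int_0^\infty(e^{\delta t}-1)\|\gamma(t)\|\,dt\le\epsilon/2.$$
Choose $M>|y(0)|$ such that the last term of $f(t)$ has norm at most $\frac\epsilon2Me^{-\delta t}$ for all $t$.

We claim that $|y(t)|<Me^{-\delta t}$ for all $t$. Otherwise, let $t>0$ be the first time of equality. Then
$$|f(t')|\le(J-\theta+\epsilon)Me^{-\delta t'},\qquad 0\le t'\le t.$$
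In case (i), take $t_k<t\le t_{k+1}$, and put $\tau=t-t_k$ and $\kappa=\Phi(\tau)/\Phi(\bar T)\in(0,1]$. Variation of constants gives
$$y(t)=e^{\theta\tau}\big((I-\kappa\omega H_{\sigma(t_k)})\otimes I\big)y(t_k)+\int_{t_k}^te^{\theta(t-t')}f(t')\,dt'. \tag{16}$$
By convexity and (3),
$$|I-\kappa\omega H_p|\le1-\kappa(1-r)=1-(J+2\epsilon)\Phi(\tau).$$
Since $1-\theta\Phi(\tau)=e^{-\theta\tau}$, the right-hand side of (16) has norm at most
$$\begin{aligned}Me^{-\delta t_k}e^{\theta\tau}\big(1-(\theta+\epsilon)\Phi(\tau)\big)&=Me^{-\delta t_k}\big(1-\epsilon e^{\theta\tau}\Phi(\tau)\big)\\&\le Me^{-\delta t_k}\big(1-\epsilon e^{-|\theta|\bar T}\tau\big)<Me^{-\delta t}.\end{aligned}$$
This is a contradiction.

In case (ii), choose $i$ with $\|y_i(t)\|/v_i=|y(t)|$, and take $t^i_k<t\le t^i_{k+1}$. The $i$th block of (16) holds with $t_k^i$ in place of $t_k$. The same estimate gives $\|y_i(t)\|/v_i<Me^{-\delta t}$, again a contradiction.

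Thus $y\to0$ exponentially. Since $A_{22}$ is Hurwitz, so do $\xi$ and $\bar x$. $\Box$

The two graph assumptions cannot be weakened.

**Theorem 5.2:** Under Assumption 2.1, Problem 2.1 is solvable under synchronous sampling if and only if Assumption 5.1 holds. It is solvable under asynchronous sampling if and only if Assumption 5.2 holds.

*Proof:* Sufficiency follows from Lemma 5.1 and Theorem 5.1, since $\Phi(\bar T)\to0$ as $\bar T\to0$.

For necessity, fix $K$ and $\bar T$. Choose $x^*$ with $e^{At}x^*\not\to0$, and let $\bar x_i(0)=x^*$ for all $i$. If Assumption 5.1 fails for $\bar{\mathcal G}_p$, take $\sigma\equiv p$. The followers that cannot be reached from the leader then have zero input and do not converge.

If Assumption 5.2 fails, there are a nonempty set $\mathcal S$ and indices $p_i$, $i\in\mathcal S$, such that all neighbors of $i$ in $\bar{\mathcal G}_{p_i}$ belong to $\mathcal S$. Let $\delta=\bar T/N$ and $0<\epsilon<\delta/(2N)$. Let follower $i$ sample at $0$, $i\epsilon$, and $(i+kN)\delta$ for $k\ge0$. The positive instants are distinct, so we can set $\sigma=p_i$ at each positive sampling instant of each $i\in\mathcal S$.

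From time $\delta/2$ onward, the errors and held inputs of $\mathcal S$ obey a closed linear system that does not depend on $\epsilon$. The data at time $\delta/2$ for which these errors tend to zero form a subspace of a finite-dimensional space. This subspace does not contain the point given by $\bar x_i=e^{A\delta/2}x^*$ and $u_i=0$, $i\in\mathcal S$. The actual data tend to this point as $\epsilon\to0$, because the inputs in $\mathcal S$ are $O(\epsilon)$ after the first update. Hence consensus fails for small $\epsilon$. $\Box$

**Remark 5.2:** The chains $0\to1\to2$ and $0\to2\to1$ satisfy the switching assumption of [1] with $D=I$, but violate Assumption 5.2. Thus synchrony cannot be removed from the switching theorem of [1], whatever gain and sampling bound are used.

Finally, we show that (15) is asymptotically exact for $m=1$. Let
$$\eta=\max\Big\{0,\ \inf_{C,\theta}J(C,\theta)\Big\},$$
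where $C$ ranges over the admissible matrices. Define $T_{\rm sw}(r)$ in the same way as $T_{\rm st}(r)$, but over all switching networks satisfying (3) in a weighted maximum norm.

**Theorem 5.3:** Under Assumption 2.1,
$$\frac1\eta\le\liminf_{r\to1}\frac{T_{\rm sw}(r)}{1-r}\le\limsup_{r\to1}\frac{T_{\rm sw}(r)}{1-r}\le\frac mh. \tag{17}$$
If $m=1$, then
$$\lim_{r\to1}\frac{T_{\rm sw}(r)}{1-r}=\frac1\eta,\qquad \eta=\max\Big\{0,\ \inf_\psi J(\psi)\Big\}, \tag{18}$$
where $J(\psi)$ is given by (4), with $a$ the characteristic polynomial of the controllable part of $(A,B)$. The upper bounds hold even if only synchronous periodic sampling is required.

*Proof:* For $c>\eta$, choose $(C,\theta)$ with $J(C,\theta)<c$. Then $\bar T=(1-r)/c$ satisfies (15) for $r$ near $1$. This proves the first inequality of (17). The last one follows from (13), because the networks used there satisfy (3) in the maximum norm.

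Let $m=1$. Then $\min_\theta J(C,\theta)=A_{11}+\|\gamma\|_1$, and (14) gives
$$\frac1{C(sI-A)^{-1}B}=\frac{\det(sI-A)}{\det(sI-A_{22})}=s-A_{11}-A_{12}(sI-A_{22})^{-1}A_{21}.$$
By the controllable canonical form, the transfer functions with $CB=1$ are exactly the quotients $\psi/a$ with $\psi$ real and monic of degree $\deg a-1$. The uncontrollable part is Hurwitz, so $C$ is admissible exactly when $\psi$ is Hurwitz. This proves the formula for $\eta$.

Suppose first that $a$ has no nonzero root in the closed right half-plane. By Assumption 2.1, $a=s^la_-$ with $l\ge1$ and $a_-$ Hurwitz. For $\psi=(s+\epsilon)^{l-1}a_-$, time scaling shows that $J(\psi)$ is proportional to $\epsilon$. Thus $\eta=0$, and (18) follows from (17).

Suppose now that $a$ has such a root. For $L\ge1$, let $\mathcal N_L$ consist of all the digraphs constructed in the proof of Theorem 4.2 on $2(L+1)$ groups. Suppose that $K_0/d$ achieves consensus on $\mathcal N_L$ with sampling period $T$. We claim that
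$$\rho(F)<1,\qquad r_d\sum_{j=1}^L|g_j|\le1,\qquad\text{where } g_j=K_0F^{j-1}G. \tag{19}$$

For the first assertion, choose $\pi$ so that no group listens to a certain group $\ell$, and start all other groups with zero error. Then (12) gives $X_\ell(k)=F^kX_\ell(0)$, so $\rho(F)<1$.

Suppose that the second assertion fails. Label the groups $(\ell,\pm)$, with $\ell$ taken modulo $L+1$, and give them opposite errors $\pm X_\ell$. At step $k$, use the following digraph:

- The groups $(k,\pm)$ listen to $(k+1,\pm)$.
- For $\ell\not\equiv k$, the groups $(\ell,\pm)$ listen to $(k,\pm\epsilon_{\ell,k})$, where $\epsilon_{\ell,k}\in\{1,-1\}$ is to be chosen.

The errors of paired groups remain opposite. Put $Y_k=K_0X_k(k)$ and $L_k=\min\{k,L\}$. Since $K_0\ne0$, we may take $Y_0=1$. By (12),
$$Y_k=K_0F^{L_k}X_k(k-L_k)+r_d\sum_{j=1}^{L_k}g_j\epsilon_{k,k-j}Y_{k-j}.$$
Each sign occurs in exactly one of these equations. When $\epsilon_{k,k-j}$ is chosen at step $k-j$, both the first term and $Y_{k-j}$ are already determined. We can therefore make all nonzero terms of each equation have the same sign. This gives
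$$|Y_k|\ge r_d\sum_{j=1}^{L_k}|g_j|\,|Y_{k-j}|.$$
Choose $\varrho\in(0,1)$ with $r_d\sum_{j\le L}|g_j|\varrho^j\ge1$. If $Y_k$ were bounded, then $\Sigma=\sum_k\varrho^k|Y_k|$ would be finite and would satisfy $\Sigma\ge1+\Sigma$. Hence $Y_k$ is unbounded, contrary to consensus. This proves (19).

If the upper limit in (18) exceeded $1/\eta$, there would be $c_0\in(0,\eta)$ and a sequence $r\to1$ with $T:=(1-r)/c_0<T_{\rm sw}(r)$. For each such $r$, one matrix $K_0$ satisfies (19) for all $L$. Fix $c\in(c_0,\eta)$. Eventually,
$$\sum_{j\ge1}|g_j|\le\frac1{r_d}\le1+cT.$$
The controllable subspace of $(A,B)$ contains $G$ and is invariant under $F$. Let $f_T$ be the characteristic polynomial of $F$ on this subspace. It is Schur, and the matrix determinant lemma gives
$$\frac{\prod_j(z-e^{\lambda_jT})}{f_T(z)}=1-K_0(zI-F)^{-1}G.$$
Thus (5) holds, and Lemma 3.1 yields $\eta\le c$, a contradiction. $\Box$

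**Remark 5.3:** Let $m=1$ and $a(s)=s^2-hs+q$, with $h\ge0$ and $q>0$. For $\psi=s+\zeta$, equation (4) gives $\theta_\psi=h+\zeta$ and $J(\psi)=2h+2\zeta+q/\zeta$. Hence
$$\eta=2h+2\sqrt{2q}. \tag{20}$$
For a harmonic oscillator of frequency $\Omega$, it follows that
$$\frac{T_{\rm st}(r)}{1-r}\to\infty,\qquad \frac{T_{\rm sw}(r)}{1-r}\to\frac1{2\sqrt2\,\Omega}.$$
By contrast, suppose that $m=1$ and that $0$ is the only eigenvalue of $A$ in the closed right half-plane. The choice $\psi=(s+\epsilon)^{l-1}a_-$, $\theta=\theta_\psi\ge0$, then satisfies (15) for any prescribed $\bar T$ once $\epsilon$ is small.

**Remark 5.4:** The upper bound $m/h$ remains valid if the gain may be chosen separately for each network. To see this, fix $d$ and $T$, and take a successful gain for the cycle of length $l!$ for each $l\ge m+1$. The polynomials $\chi$ have bounded coefficients, by interpolation in $\zeta$ at the $(m+1)$th roots of unity. Any limit of them has all the properties used to prove (13).

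The same is true of the upper bound $1/\eta$ if $m=1$ and $A$ has no eigenvalue on the imaginary axis. Take a successful gain for each $\mathcal N_L$, and let $f_T$ be a limit of the corresponding Schur polynomials as $L\to\infty$. By (19), the expansion of the limiting $S_T$ satisfies $r_d\sum_j|g_j|\le1$, so $S_T$ is bounded on $|z|>1$. Its numerator has no zero on the unit circle, so $f_T$ is Schur. Lemma 3.1 then applies as before.

## VI. An Example

We evaluate the bounds for the example of [1], in which $N=4$ and
$$A=\begin{bmatrix}-0.38&0.72\\-0.68&0.42\end{bmatrix},\qquad B=\begin{bmatrix}0.26\\0.31\end{bmatrix},$$
$$H_1=\begin{bmatrix}1&0&0&0\\0&2&-1&0\\-1&0&2&-1\\0&-1&0&1\end{bmatrix},\qquad H_2=\begin{bmatrix}1&0&0&0\\0&1&0&0\\-1&0&1&0\\0&-1&-1&2\end{bmatrix}.$$
Here $a(s)=s^2-0.04s+0.33$, so $h=0.04$ and, by (20), $\eta\approx1.705$.

### A. Static Network Case

For $H=H_1$, we have $\rho(I-H/2)\approx0.733$. Lemma 4.1 allows $\omega=1/2$ and $r=0.74$. With $\mu=1$,
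$$B^TP\approx[\,0.732\ \ 1.006\,],\qquad b_1\approx0.502,\qquad b_2^2\approx1.826.$$
The bound in (9) is approximately $0.185$. Thus $\bar T=0.18$ is guaranteed under asynchronous sampling, with $K\approx[\,1.089\ \ 1.496\,]$. The value obtained in [1] is $0.0186$, for synchronous sampling.

### B. Switching Network Case

The vector $v=\mathrm{col}(1,4,6,8)$ satisfies $(I-H_p/2)v\le\frac34v$ for $p=1,2$. Hence (3) holds in a weighted maximum norm with $\omega=1/2$ and $r=3/4$. The choice $\psi=s+0.4$ gives
$$C\approx[\,3.611\ \ 0.197\,],\qquad \theta=0.44,\qquad J=1.705.$$
Since $J\Phi(0.15)<0.248<1-r$, Theorem 5.1 guarantees $\bar T=0.15$ under asynchronous sampling and arbitrary switching, with $K\approx[\,12.44\ \ 0.68\,]$. The value obtained in [1] is $0.0167$, for synchronous sampling.

## VII. Conclusion

We have given explicit sampling bounds for stabilizable linear agents over static and arbitrarily switching digraphs. For a non-Hurwitz agent matrix, we have also identified the graph conditions that are necessary and sufficient under synchronous and asynchronous sampling. For single-input agents, the optimized bounds are exact to first order in $1-r$, in the worst case over networks with contraction factor $r$. The constants are $1/h$ for static networks and $1/\eta$ for switching networks.

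For multi-input agents with $h>0$, our results determine the order $1-r$ but not the exact constants. Finding those constants and including communication delays are natural next problems.
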